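# Distributed Estimator of Tail Dependence and Market Beta from Local Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the stable tail dependence function, in any fixed dimension, from $n=km$ independent observations with a common copula. The observations are stored on $k$ machines that disclose only their local ranks. Under a second-order condition with exponent $\theta$, and without differentiability, we construct a one-round estimator with uniform error $O(n^{-\theta/(2\theta+1)}+m^{-\theta/(1+\theta)})$. It has the oracle property when the tail bias is negligible and $k$ is small relative to the number of extremes used per machine. The pooled minimax rate is attainable with up to $m^{\theta/(1+\theta)}$ machines and, apart from a logarithmic factor, with no more. Averages of local rank statistics can attain it only for bounded $k$. For the tail copula of the linear tail model, the exact limit is $k=O(m^{2\theta})$. With common Pareto-type margins, the upper bounds carry over to market beta.

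## Keywords

Tail Dependence, Distributed Statistical Inference, Oracle Property, Minimax Rate, Market Beta

## 1. Introduction

Distributed inference for extremes asks when separate data holders can estimate a tail as accurately as if they had pooled their data. For one variable the question is well studied. Chen, Li and Zhou [1] [2] prove oracle properties for the Hill estimator and for tail empirical processes, and Daouia *et al.* [3] find optimal pooling weights. Zhu [4] applies the divide-and-conquer method to a bivariate quantity, market beta under extreme conditions.

In the linear tail model, an asset loss $Y$ and a heavy-tailed market loss $X$ satisfy $Y=\beta X+\varepsilon$ when $X$ is large. Under their tail conditions, van Oordt and Zhou [5] identify $\beta$ through marginal quantiles and tail dependence. When the tail dependence coefficient $\tau$ is positive, their formula reads

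$$\beta=\tau^{\gamma}\lim_{p\to0}\frac{Q_Y(p)}{Q_X(p)},\tag{1.1}$$

where $Q_X,Q_Y$ are upper quantile functions and $\gamma$ is the extreme value index of $X$. Zhu averages local estimates of (1.1). The ingredient not covered by univariate theory is $\tau$, which each machine estimates from its own ranks.

For a single sample, Drees and Huang [6] determine the best rate for estimating tail dependence. Einmahl *et al.* [7] prove asymptotic normality under differentiability, Bücher *et al.* [8] treat nondifferentiable limits, and Bücher *et al.* [9] give uniform linearizations. To our knowledge, no published result says how much of this accuracy can be recovered from separately ranked samples. This paper studies that question for arbitrary estimators.

Let $(X_1,\dots,X_q)$, $q\ge2$, have continuous margins $F_a$, and put $U_a=1-F_a(X_a)$. Fix $\theta>0$ and $K\ge2^{2+\theta}$; the restriction on $K$ is used only for lower bounds. Write $|\cdot|$ for the maximum norm. Let $\mathcal P$ be the class of laws of $U$ such that, for some $\ell$ homogeneous of degree one,

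$$\big|P(U_a\le u_a\text{ for some }a)-\ell(u)\big|\le K|u|^{1+\theta},\qquad u\in[0,1]^q.\tag{1.2}$$

Then $\ell$ is the stable tail dependence function. It is convex, nondecreasing and 1-Lipschitz in each coordinate [10, Chapter 6]. For $q=2$, the tail copula is $R(x,y)=x+y-\ell(x,y)$, we have $\tau=R(1,1)$, and (1.2) is a uniform version of condition (1.8) of [4].

Let $\mathcal M$ be the bivariate subclass with $R(x,y)=\min(x,\tau y)$. This is the tail copula of the linear tail model [5].

Each of $k$ machines holds $m$ observations, and $n=km$. The vectors $U$ are independent and identically distributed, while the margins may differ between machines. An estimator is *rank-based* if it depends only on the within-machine ranks.

Our estimator adapts the simultaneous eating algorithm of Bogomolnaia and Moulin [11], which was designed for fair allocation. Fix an integer $1\le d\le m/4$. On each machine, proceed as follows.

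1. Attach to observation $i$ a *common object* $i$ and $q$ *private objects* $(i,a)$, each of mass one.
2. Give coordinate $a$ the list $(i_1,a),\,i_1,\,(i_2,a),\,i_2,\dots$, where $i_1,i_2,\dots$ are the observations in decreasing order of $X_a$.
3. Given $\lambda\in[0,2d]^q$, let all coordinates consume simultaneously during the time interval $[0,1]$. Coordinate $a$ consumes, at speed $\lambda_a$, the first object on its list that is not yet exhausted.
4. Let $y_a(\lambda)$ be the private mass consumed by coordinate $a$.

A bar denotes an average over machines. Define

$$If(x)=2\int_0^1f(tx)\,dt,$$

so that $If=f$ when $f$ is homogeneous of degree one. For $x\in[0,1]^q$, the central machine finds $\hat\lambda\in\prod_a[dx_a,2dx_a]$ with $I\bar y(\hat\lambda)=dx$, and sets

$$\hat\ell_D(x)=\sum_{a=1}^q\Big(\frac{\hat\lambda_a}{d}-x_a\Big).\tag{1.3}$$

A solution exists by Lemma 4.1. If there are several, take one that minimizes (1.3). Each machine needs to send only anonymous labels for its top $2d$ observations in each coordinate, in order.

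Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main Innovations and Results

There are two main innovations.

- The estimator (1.3) corrects for the random misalignment of the marginal ranks without estimating derivatives. Its error due to splitting is $O(1/d)$, uniformly in $x$, even where $\ell$ has kinks.
- The main lower bounds apply to every rank-based estimator, so they limit the number of machines for the problem itself.

Constants $c,C>0$ depend only on $q,\theta,K$, and $m$ is assumed to exceed such a constant. We write $\|\cdot\|_p$ for the $L^p(P)$ norm. The pooled minimax rate is

$$r_n=n^{-\theta/(2\theta+1)}.$$

✓ The uniform rate of $\hat\ell_D$.

**Theorem 2.1.** *For every law in $\mathcal P$, every $k\ge1$ and $1\le d\le m/4$,*

$$\Big\|\sup_{x\in[0,1]^q}|\hat\ell_D(x)-\ell(x)|\Big\|_2\le C\Big\{\frac1{\sqrt{kd}}+\frac1d+\Big(\frac dm\Big)^\theta\Big\}.$$

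*For $d=\lceil\max(mn^{-1/(2\theta+1)},m^{\theta/(1+\theta)})\rceil$, the bound is at most $C\{r_n+m^{-\theta/(1+\theta)}\}$.*

✓ The oracle property of $\hat\ell_D$.

Let $\hat\ell_O$ be (1.3) computed on one machine from the pooled ranks of the $n$ vectors $-U$, with $kd$ in place of $d$. With common margins these are the ranks of the pooled data.

**Theorem 2.2.** *Fix a law in $\mathcal P$. If $k/d\to0$ and $\sqrt{kd}\,(d/m)^\theta\to0$, then*

$$\sqrt{kd}\,\sup_{x\in[0,1]^q}|\hat\ell_D(x)-\hat\ell_O(x)|\xrightarrow{P}0.$$

*If in addition $\ell$ is differentiable at $x\in(0,1]^q$, then*

$$\sqrt{kd}\,\{\hat\ell_D(x)-\ell(x)\}\xrightarrow{d}2\int_0^1\Big\{\mathbb W(tx)-\sum_a\partial_a\ell(x)\,\mathbb W(tx_ae_a)\Big\}dt.$$

*Here $e_a$ are the unit vectors, and $\mathbb W$ is centred Gaussian with covariance $\ell(x)+\ell(x')-\ell(x\vee x')$.*

✓ The limit for all rank-based estimators.

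**Theorem 2.3.** *If $\log k\le m^{\theta/(5+5\theta)}$, every rank-based estimator $T$ satisfies*

$$\sup_{\mathcal P}\|T-\ell(1,\dots,1)\|_2\ge c\big\{r_n+(m\log(ek))^{-\theta/(1+\theta)}\big\}.$$

✓ The failure of averaging.

**Theorem 2.4.** *Let $T=k^{-1}\sum_jT_j$, where $T_j$ is any real function of the ranks on machine $j$. Then, for every $k$,*

$$\sup_{\mathcal P}\|T-\ell(1,\dots,1)\|_2\ge c\,\frac{m^{-\theta/(2\theta+1)}}{\log(ek)}.$$

Thus, whatever local bias correction is used, averaging improves on the worst-case rate of one machine by at most a factor of order $\log(ek)$.

✓ The exact limit for the tail copula of the linear model.

On each machine, let $n_s$ count the observations that are among the top $s$ in both coordinates. Put

$$\tilde\tau=\frac2{d(d+1)}\sum_{s=1}^d\bar n_s.$$

**Theorem 2.5.** *For $d=\lceil mn^{-1/(2\theta+1)}\rceil$,*

$$\sup_{\mathcal M}\|\tilde\tau-\tau\|_2\le C(r_n+m^{-\theta}).$$

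*Every rank-based $T$ satisfies $\sup_{\mathcal M}\|T-\tau\|_2\ge cr_n$. If $k\ge m^{2\theta}$, it also satisfies*

$$\sup_{\mathcal M}\|T-\tau\|_2\ge c\,m^{-\theta}\exp\Big\{-C\sqrt{\log(2k/m^{2\theta})}\Big\}.$$

*Hence rank-based estimators can attain the rate $r_n$ over $\mathcal M$ if and only if $k=O(m^{2\theta})$.*

Over $\mathcal P$, the rate $r_n$ is therefore attainable for $k=O(m^{\theta/(1+\theta)})$ and unattainable for $k\ge m^{\theta/(1+\theta)}\log^2m$. Theorem 2.5, with a coordinate repeated if $q>2$, covers the very large $k$ excluded from Theorem 2.3. We have not closed the logarithmic gap between Theorems 2.1 and 2.3, and our choices of $d$ depend on $\theta$.

✓ Market beta.

**Corollary 2.6.** *Let $q=2$, $\tau>0$ and $m\to\infty$. Suppose the margins are common and*

$$Q_X(p)=c_Xp^{-\gamma}\{1+O(p^\theta)\},\qquad Q_Y(p)=c_Yp^{-\gamma}\{1+O(p^\theta)\},$$

*with $c_X,c_Y,\gamma>0$. Define $\beta$ by (1.1). Let each machine also send its Hill estimate $\hat\gamma_j$, based on the top $d+1$ values of $X$, and the log ratio $L_j=\log(Y_j^{(d+1)}/X_j^{(d+1)})$ of its $(d+1)$-th largest values. Put*

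$$\hat\beta_D=\hat\tau^{\bar\gamma}e^{\bar L},\qquad\bar\gamma=k^{-1}\sum_j\hat\gamma_j.$$

*Then $\hat\beta_D-\beta=O_P(r_n)$ in either of these cases:*

- *the law is in $\mathcal P$, $k=O(m^{\theta/(1+\theta)})$, $\hat\tau=2-\hat\ell_D(1,1)$, and $d$ is as in Theorem 2.1;*
- *the law is in $\mathcal M$, $k=O(m^{2\theta})$, $\hat\tau=\tilde\tau$, and $d$ is as in Theorem 2.5.*

Our lower bounds concern tail dependence. They do not restrict regression estimators of $\beta$ that use paired values in an exact linear model.

✓ Estimators that are not rank-based.

**Proposition 2.7.** *The lower bounds of Theorems 2.3 and 2.5 also hold in the following two settings, with the supremum extended over all continuous margins:*

*(a) each machine has its own unknown margins, and the estimator sees all the data;*

*(b) the margins are common but unknown, and each machine sends one message from a finite alphabet, whose size may depend arbitrarily on $k$ and $m$.*

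Part (b) is a worst case over margins. It does not cover known margins or the transmission of real-valued order statistics.

Several devices in the lower bounds have precedents. Oscillations under a smooth envelope are used for trace reconstruction in [12], polynomial approximation of $|x|$ for functional estimation in [13], Thue–Morse words for sequence reconstruction in [14], and Ramsey reductions to comparisons in [15].

## 3. Examples

We give analytic examples in place of simulations. Suppose first that the top lists of the coordinates are disjoint. Each coordinate then spends two units of mass per observation, so $y_a=\lambda_a/2+O(1)$ and $\hat\ell_D(x)=\sum_ax_a+O(1/d)$.

If instead all coordinates have the same ranking, the common mass consumed is $\max_ay_a+O(1)$. This matches $\ell(x)=\max_ax_a$. In general the sharing of common objects measures tail dependence. It also lets a lagging coordinate catch up, because that coordinate finds more common objects already exhausted.

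For $\theta=1$ the pooled rate is $(km)^{-1/3}$, and the results compare as follows.

| Estimator and class | Worst-case error, up to constants | Pooled rate |
|---|---|---|
| Any average of rank statistics, $\mathcal P$ | at least $m^{-1/3}/\log(ek)$ | lost when $k\to\infty$ |
| $\hat\ell_D$, $\mathcal P$ | at most $(km)^{-1/3}+m^{-1/2}$ | kept for $k=O(m^{1/2})$ |
| $\tilde\tau$, $\mathcal M$ | at most $(km)^{-1/3}+m^{-1}$ | kept for $k=O(m^2)$ |

## 4. Proof

We need four lemmas. Since $0\le\hat\ell_D\le q$, we may assume $d\ge q+3$ in Lemmas 4.2–4.4.

On one machine put $Z_{ia}=mU_{ia}$. Let $Z_{(s),a}$ be the increasing order statistics, with $Z_{(s),a}=0$ for $s\le0$. Define

$$N_0(v)=\#\{i:Z_{ia}\le v_a\text{ for some }a\},\qquad N_a(v)=N_0(v_ae_a)\quad(1\le a\le q).$$

For $0\le a\le q$ let $g_a(v)=EN_a(v)$ and $\alpha_a=N_a-g_a$. Each $g_a$ is nondecreasing and 1-Lipschitz in each coordinate.

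Let $z(\lambda)$ be the total common mass consumed, and put

$$w_a(\lambda)=Z_{(\lceil y_a(\lambda)\rceil),a}.$$

The state at time $t$ under speeds $\lambda$ is the final state under speeds $t\lambda$. A common object is exhausted if its rank is less than $\lceil y_a\rceil$ for some $a$. It is untouched if its rank exceeds $\lceil y_a\rceil$ for all $a$. Therefore

$$z+\sum_{a=1}^qy_a=\sum_{a=1}^q\lambda_a,\qquad z\le N_0(w)\le z+q,\qquad N_a(w)=\lceil y_a\rceil\quad(a\ge1).\tag{4.1}$$

**Lemma 4.1.** *The functions $y_a$ and $z$ are nondecreasing and 1-Lipschitz in each coordinate of $\lambda$, and $\lambda_a/2\le y_a\le\lambda_a$. The equation defining $\hat\lambda$ has a solution. Deleting one observation changes each $y_a$ by at most $q+1$, and changes nothing unless that observation is among the top $2d$ in some coordinate.*

*Proof.* We first prove the familiar monotonicity of the eating algorithm. Compare two runs, where the second has no more initial mass in any object and no smaller speed in any coordinate. We claim that every object has no more remaining mass in the second run at all times.

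Suppose this holds at some time. If an object is not exhausted in the second run, every coordinate consuming it in the first run also consumes it in the second, since all earlier objects on its list are exhausted in both. The claim thus persists until the next exhaustion time in either run. There are finitely many such times, which proves the claim.

Monotonicity in $\lambda$ follows, and conservation of mass in (4.1) gives the Lipschitz bound. Each common object follows a private one on every list, which gives $\lambda_a/2\le y_a\le\lambda_a$. Hence $I\bar y_a(\lambda)-dx_a$ is nonpositive on the face $\lambda_a=dx_a$ and nonnegative on the face $\lambda_a=2dx_a$. The Poincaré–Miranda theorem gives a simultaneous zero.

Deleting an observation sets $q+1$ initial masses to zero. Every other object is then consumed at least as much, and the total increase is at most $q+1$. This proves the deletion bound. An observation outside all the top-$2d$ lists is never touched. □

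Put $\sigma=\sqrt{d/k}$ and

$$\Omega_k(h)=\sup\big\{|\bar\alpha_0(v)-\bar\alpha_0(v')|:v,v'\in[0,4d]^q,\ |v-v'|\le h\big\}.$$

This also bounds the increments of the other $\bar\alpha_a$. Write $\Omega_1$ for the same quantity on one machine, and set

$$Z^*=\max_aZ_{(2d),a},\qquad\Gamma=\Omega_1(4d)+qZ^*1\{Z^*>4d\}.$$

**Lemma 4.2.** *For $1\le h\le4d$,*

$$\|\Omega_k(h)\|_4\le C\sigma(h/d)^{1/4}.\tag{4.2}$$

*Moreover $\|\Gamma\|_4\le C\sqrt d$, and $\|Z^*\|_p\le C_pd$ for each fixed $p$. For all $\lambda$ and $a$, we have $|\alpha_a(w(\lambda))|\le\Gamma$ and $|w(\lambda)-y(\lambda)|\le\Gamma+1$.*

*Proof.* We use the following maximal inequality [16, Theorem 2.14.1]. If all sets of a VC class lie in a fixed set that receives $\nu$ sample points, the supremum of their absolute centred counts has $L^p$ norm at most $C\|\sqrt\nu\|_p$. The constant depends only on $p$ and the VC dimension.

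Cover $[0,4d]^q$ by $C(d/h)^q$ cubes of side at most $2h$, so that any two points within distance $h$ share a cube. Within a cube, increments of $N_0$ from the lower corner count points in a VC class. That class lies in a union of $q$ slabs with expected pooled count at most $2qkh$. So the oscillation of $\bar\alpha_0$ on the cube has $L^{4q}$ norm at most $C\sqrt{h/k}$. Summing the $4q$-th moments over cubes gives (4.2).

Chernoff's bound gives $P(Z^*>t)\le qe^{-t/8}$ for $t\ge4d$, which yields the moment bounds. If $Z^*\le4d$, then $|\alpha_a(w)|\le\Omega_1(4d)$. Otherwise $N_a(w)$ and $g_a(w)$ both lie in $[0,qZ^*]$. Finally, $\alpha_a(w)=\lceil y_a\rceil-w_a$ for $a\ge1$. □

**Lemma 4.3.** *Let $\mu(\lambda)=Ey(\lambda)$ and $\eta=1/(q+2)$. With suprema over $[0,2d]^q$,*

$$\Big\|\sup_\lambda|w(\lambda)-\mu(\lambda)|\Big\|_2\le Cd^{1-\eta},\tag{4.3}$$

$$\Big\|\sup_\lambda\big|\overline{\alpha_a(w(\lambda))}-\bar\alpha_a(\mu(\lambda))\big|\Big\|_2\le C(1+\sigma d^{-\eta/9}),\qquad0\le a\le q.\tag{4.4}$$

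*Proof.* The Efron–Stein inequality [17, Theorem 3.1] gives $\operatorname{Var}S\le\sum_iE(S-S^{(i)})^2$ whenever $S^{(i)}$ does not depend on observation $i$. By Lemma 4.1, $\operatorname{Var}y_a(\lambda)\le Cd$.

Sum these variances over a grid of mesh $d^{1-\eta}$, which has $O(d^{q\eta})$ points, and use the Lipschitz property between grid points. Since $1+q\eta=2-2\eta$, this proves (4.3) with $y$ in place of $w$. Lemma 4.2 then gives (4.3).

Fix $a$ and put $\Delta(\lambda)=\alpha_a(w(\lambda))-\alpha_a(\mu(\lambda))$.

*The mean of $\Delta$.* Use primes for quantities computed without observation 1, and define

$$w_b^\pm=Z'_{(\lceil y'_b\rceil\pm(q+2)),b},\qquad1\le b\le q.$$

Lemma 4.1 and the interlacing of order statistics give $w^-\le w\le w^+$. The vectors $w^\pm$ are independent of observation 1. By exchangeability, both $EN_a(w)$ and $Eg_a(w)$ therefore lie between $Eg_a(w^-)$ and $Eg_a(w^+)$. Since $E\alpha_a(\mu(\lambda))=0$,

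$$|E\Delta(\lambda)|\le\sum_bE(w_b^+-w_b^-)=m\sum_bP(w_b^-<Z_{1b}\le w_b^+).$$

On the last event, the rank of observation 1 in coordinate $b$ is within $2q+3$ of $\lceil y_b\rceil$. At most $4q+7$ observations have this property, so exchangeability bounds its probability by $(4q+7)/m$. Hence $|E\Delta(\lambda)|\le C$.

*The envelope of $\Delta$.* Let $\Delta^*=\sup_\lambda|\Delta(\lambda)|$. By (4.3), we have $\Delta^*\le\Omega_1(d^{1-\eta/2})$ outside an event of probability at most $Cd^{-\eta}$. We always have $\Delta^*\le2\Gamma$. Lemma 4.2 and Hölder's inequality give

$$\|\Delta^*\|_2\le Cd^{1/2-\eta/8}.$$

*The supremum.* Symmetrization and the sub-Gaussian maximal inequality on the integer grid yield

$$\Big\|\max_{\lambda\in\{0,\dots,2d\}^q}|\bar\Delta(\lambda)-E\Delta(\lambda)|\Big\|_2\le C\sqrt{\frac{\log d}{k}}\,\|\Delta^*\|_2\le C\sigma d^{-\eta/9}.$$

Consider a unit cell with lower and upper corners $\lambda^-$ and $\lambda^+$. On this cell $N_a(w(\lambda))$ varies by at most $C$, by (4.1) and Lemma 4.1, while $g_a(w(\lambda))$ is nondecreasing. Thus

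$$\alpha_a(w(\lambda^+))-C\le\alpha_a(w(\lambda))\le\alpha_a(w(\lambda^-))+C.$$

Also $|\mu(\lambda)-\mu(\lambda^\pm)|\le q$. So $\sup|\bar\Delta|$ exceeds the grid maximum of $|\bar\Delta|$ by at most $C+\Omega_k(q)$, and (4.4) follows. □

The next lemma is the central step. Convexity bounds the total speed from below, and the limited mass of the objects bounds it from above. Put

$$H(x)=\ell(x)+\sum_ax_a,\qquad v=I\bar w(\lambda),\qquad S_a(\lambda)=2\int_0^1\overline{\alpha_a(w(t\lambda))}\,dt,$$

$$B=1+m^{-\theta}\,\overline{(Z^*\vee4d)^{1+\theta}},\qquad J(\lambda)=\sum_{a:\lambda_a>0}2\lambda_a\int_0^1\overline{\Big(\frac{w_a(t\lambda)}{v_a}-1\Big)_+}\,dt.$$

**Lemma 4.4.** *On the event $\mathcal E=\{\bar\Gamma\le d-1\}$, for all $\lambda\in[0,2d]^q$, we have $v\in[0,4d]^q$,*

$$|v_a-I\bar y_a(\lambda)+S_a(\lambda)|\le2\qquad(1\le a\le q),\tag{4.5}$$

*and*

$$\sum_{a=0}^qS_a(\lambda)-CB\ \le\ \sum_{a=1}^q\lambda_a-H(v)\ \le\ \sum_{a=0}^qI\bar\alpha_a(v)+CB-J(\lambda).\tag{4.6}$$

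*Proof.* The identity $w_a=\lceil y_a\rceil-\alpha_a(w)$ gives (4.5), and also $v_a\le2d+2(\bar\Gamma+1)\le4d$. By (1.2), for $u\in[0,m]^q$,

$$\Big|\sum_{a=0}^qN_a(u)-H(u)-\sum_{a=0}^q\alpha_a(u)\Big|\le Km^{-\theta}|u|^{1+\theta}.\tag{4.7}$$

From (4.1), $\sum_a\lambda_a\ge\sum_{a=0}^qN_a(w(\lambda))-2q$. Apply $I$, average over machines and use (4.7). Convexity and homogeneity give

$$2\int_0^1\overline{H(w(t\lambda))}\,dt\ge H(v),$$

which proves the left inequality.

For the right inequality, omit coordinates with $\lambda_a=0$, for which $v_a=0$. Give coordinate $a$ the reward $2(1-Z_{ia}/v_a)_+$ per unit of mass that it consumes from $i$ or $(i,a)$.

Every object has mass one. Hence the common objects yield at most

$$\sum_i\max_a2(1-Z_{ia}/v_a)_+=IN_0(v),$$

and the private objects of coordinate $a$ yield at most $IN_a(v)$. At almost every time $t$, coordinate $a$ consumes an object with $Z_{ia}=w_a(t\lambda)$. On each machine, therefore,

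$$\sum_a2\lambda_a\int_0^1\Big(1-\frac{w_a(t\lambda)}{v_a}\Big)_+dt\le\sum_{a=0}^qIN_a(v).$$

Average over machines. Since $(1-s)_+=1-s+(s-1)_+$ and $v=I\bar w(\lambda)$, the left side becomes exactly $\sum_a\lambda_a+J(\lambda)$. Now apply (4.7). □

**Proof of Theorem 2.1.** At $\lambda=\hat\lambda$ we have $I\bar y(\lambda)=dx$ and

$$d\{\hat\ell_D(x)-\ell(x)\}=\sum_a\lambda_a-H(dx).$$

Since $H$ is Lipschitz and $J\ge0$, Lemma 4.4 shows that on $\mathcal E$

$$d\sup_x|\hat\ell_D(x)-\ell(x)|\le C\Big\{B+\Omega_k(4d)+\max_a\sup_\lambda|S_a(\lambda)|\Big\}.$$

By Lemmas 4.2 and 4.3, the right side has $L^2$ norm at most $C\{1+\sigma+d(d/m)^\theta\}$. Off $\mathcal E$ the error is at most $q$, and the fourth moment bound for $\Gamma$ gives $P(\mathcal E^c)\le Cd^{-2}$. This proves the first assertion. Substituting $d$ proves the second. □

**Proof of Theorem 2.2.** Here $\sigma\to\infty$, $\sigma=o(d)$, $B=o_P(\sigma)$ and $P(\mathcal E)\to1$. We first show that the thresholds move asymptotically along rays:

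$$\sup_{\lambda,\ 0\le t\le1}|\mu(t\lambda)-tI\mu(\lambda)|=o(d).\tag{4.8}$$

The maps $\lambda\mapsto\mu(d\lambda)/d$ on $[0,2]^q$ are uniformly bounded and Lipschitz. Let $f$ be a uniform limit along a subsequence. Note that $If_a(\lambda)\ge\lambda_a/2$.

Apply (4.6) at $d\lambda$, divide by $d$, and pass to the limit using (4.2)–(4.4). We obtain $H(If(\lambda))=\sum_a\lambda_a$, and the limit of $J(d\lambda)/d$ is zero. By continuity, the latter fact gives $f_a(\lambda)\le If_a(\lambda)$ for all $a$ and $\lambda$.

Fix $\lambda$ and put $h(t)=If(t\lambda)/t=2t^{-2}\int_0^tf(s\lambda)\,ds$ for $0<t\le1$. Then

$$h_a'(t)=2t^{-2}\{f_a(t\lambda)-If_a(t\lambda)\}\le0,\qquad H(h(t))=\sum_a\lambda_a.$$

Since $H$ is strictly increasing in every coordinate, $h$ is constant. Thus $f(t\lambda)=tIf(\lambda)$ for every subsequential limit, which proves (4.8).

Now take $\lambda=\hat\lambda$. By (4.3) and (4.5), both $v$ and $I\mu(\lambda)$ equal $dx+o_P(d)$, uniformly in $x$. Put $A_a(x)=I\bar\alpha_a(dx)/d$. By (4.2), (4.4) and (4.8), both $S_a(\lambda)$ and $I\bar\alpha_a(v)$ equal $dA_a(x)+o_P(\sigma)$, uniformly in $x$.

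With $A=(A_1,\dots,A_q)$, relations (4.5) and (4.6) now give, uniformly in $x$,

$$\hat\ell_D(x)=\ell\big((x-A(x))_+\big)+A_0(x)+o_P\big((kd)^{-1/2}\big).\tag{4.9}$$

The processes $A_a$ depend only on $kd$ and the pooled vectors $U$, and not on their division among machines. The hypotheses also hold with $(k,m,d)$ replaced by $(1,n,kd)$. So $\hat\ell_O$ has the same expansion, which proves the first assertion.

For fixed $x$, the vector $\sqrt{kd}\,(A_0(x),\dots,A_q(x))$ is a sum of independent centred vectors bounded by $C/\sqrt{kd}$. By (1.2), its covariance converges to that of $(I\mathbb W(x),I\mathbb W(x_1e_1),\dots,I\mathbb W(x_qe_q))$. Lindeberg's theorem and the delta method in (4.9) finish the proof. □

For lower bounds it suffices to take $q=2$ and estimate $\tau=2-\ell(1,1)$, since further coordinates can repeat the second one. Write $(U,V)=(U_1,U_2)$ and let $G$ be its distribution function. Condition (1.2) becomes

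$$|G(u,v)-R(u,v)|\le K(u\vee v)^{1+\theta}.$$

For a tail copula $R$ this is automatic when $u\vee v>1/2$. In the constructions below, small values are the extreme ones. We use Le Cam's two-point bound: if two data laws have total variation distance at most $1/2$, every estimator has worst-case error at least a constant times the difference of their parameters.

**Proof of Theorem 2.3.**

*Step 1: the term $r_n$.* Under $P_0$, let $X^*$ be uniform on $[0,1]$, and let $Y^*$ equal $X^*$ or $1-X^*$ according to an independent fair coin. Take $p\le1/8$ and $\delta=p^\theta$.

On the antidiagonal, put $\psi=1$ for $x\le p$ and $\psi=-1$ for $p<x\le2p$. Put $\psi=0$ elsewhere. Then $E_0\psi=0$ and $E_0\psi^2=p$. For $|b|\le\delta$ define $dP_b=(1+b\psi)\,dP_0$.

The first margin is $F_b(x)=x+\frac b2\min(x,2p-x)_+$. For $u,v\le1/2$,

$$G_b(u,v)=\tfrac12\min(F_b^{-1}(u),v),\qquad R_b(u,v)=\min\Big(\frac u{2+b},\frac v2\Big).$$

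With $x=F_b^{-1}(u)\le2u$, their difference is at most $\delta x1\{x>p\}\le(2u)^{1+\theta}$. So these copulas belong to $\mathcal P$, and

$$\tau_b=1/(2+b_+).\tag{4.10}$$

The chi-squared divergence of $P_\delta^{\otimes n}$ from $P_0^{\otimes n}$ is $(1+p\delta^2)^n-1$. Taking $p=n^{-1/(2\theta+1)}/8$ proves the bound $cr_n$.

*Step 2: an oscillating family.* Let $\kappa=\max(1,\theta)$, and consider the Clayton copula and its tail copula,

$$G^\circ=(u^{-\kappa}+v^{-\kappa}-1)^{-1/\kappa},\qquad R^\circ=(u^{-\kappa}+v^{-\kappa})^{-1/\kappa}.$$

Since $(R^\circ)^\kappa\le1/2$, we have $0\le G^\circ-R^\circ\le2(R^\circ)^{1+\kappa}$. In the coordinates $s=\log u$ and $s'=\log v$, the density of $G^\circ$ is

$$f=(1+\kappa)e^{-\kappa(s+s')}(e^{-\kappa s}+e^{-\kappa s'}-1)^{-2-1/\kappa}.$$

Put $g=e^{-\kappa(s+s')}(e^{-\kappa s}+e^{-\kappa s'})^{-2-1/\kappa}$. Then $g\le\min(f,R^\circ)$, and $g$ is homogeneous of degree one in $(u,v)$.

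Take a new $p<e^{-6}$ and put $\omega=p^{-\theta/2}$. Let $\zeta$ be a translate of a fixed Gevrey cutoff with values in $[0,1]$, such that

$$\zeta=1\text{ on }(-\infty,\log p],\qquad\zeta=0\text{ on }[\log p+1,\infty),\qquad|\zeta^{(l)}|\le C^{l+1}(l!)^2.$$

Define

$$G_\phi=G^\circ+c_0\omega^{-2}\zeta(s)\zeta(s')g\cos\{\omega(s-s')+\phi\}.$$

Its mixed derivative in $(s,s')$ is

$$f_\phi=f+c_0\operatorname{Re}\big[b(s,s')e^{\mathrm i\{\omega(s-s')+\phi\}}\big],\qquad b=\omega^{-2}(\partial_s+\mathrm i\omega)(\partial_{s'}-\mathrm i\omega)\{\zeta(s)\zeta(s')g\}.$$

The function $g$ is analytic, and changes by a bounded factor, under complex shifts of $s,s'$ of a fixed small size. The same holds for $f$ under shifts of $s$, because $e^{-\kappa s'}-1\ge0$. Cauchy's estimates and Leibniz's rule give

$$|\partial_s^lf|+|\partial_s^lb|\le C^{l+1}(l!)^2f,\qquad l\ge0.\tag{4.11}$$

Choose $c_0\le1$ so small that $f/2\le f_\phi\le3f/2$. The perturbation vanishes on the boundary of the unit square, so $G_\phi$ is a copula. Its tail copula is

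$$R_\phi=R^\circ+c_0p^\theta g\cos\{\omega\log(u/v)+\phi\}.$$

The cutoff adds at most $p^\theta(u\vee v)1\{u\vee v>p\}$ to $|G_\phi-R_\phi|$. Hence $G_\phi\in\mathcal P$. The tail dependence coefficients at $\phi=0$ and $\phi=\pi$ differ by at least $c_0p^\theta/4$.

*Step 3: ranks hardly reveal the phase.* Let $\Pi(\phi)$ be the law of one machine's ranks under $G_\phi$. Take a smooth $\chi$ with $0\le\chi\le1$ and $|\chi'|\le1$, equal to one below $\log p+2$ and to zero above $\log p+4$.

For $|t|\le1/2$, the map $s\mapsto s+t\chi(s)$ is an increasing bijection of $(-\infty,0]$. Apply its inverse to the first coordinate of a sample from $f_{\phi-\omega t}$. The ranks do not change, and the density becomes

$$h_t=f(s+t\chi(s),s')\{1+t\chi'(s)\}+c_0\operatorname{Re}\big[b(s+t,s')e^{\mathrm i\{\omega(s-s')+\phi\}}\big].$$

Here we used that $\chi=1$ wherever the second term is nonzero. The oscillating factor no longer depends on $t$.

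For $l\ge1$ put $\xi_l=\partial_t^lh_t|_{t=0}/(l!f_\phi)$. By (4.11), $|\xi_l|\le C_1^ll!$. Each $\xi_l$ vanishes outside $\{s\le\log p+4\}$, a set of probability $e^4p$. Differentiating $\int h_t=1$, as (4.11) permits, shows that $\xi_l$ has mean zero.

Let $r=\lceil\log k\rceil+3$ and $\rho=\sqrt{r/(mp)}$, and suppose for now that

$$C_1r\rho\le1/2.\tag{4.12}$$

For complex $t$ with $|t|=\rho$, the function $\Xi_t=\sum_{l=1}^r\xi_lt^l$ is bounded by $2C_1\rho$. By independence,

$$E\Big|\prod_{i=1}^m\{1+\Xi_t(s_i,s_i')\}\Big|^2=(1+E|\Xi_t|^2)^m\le e^{Cr}.$$

The coefficient of $t^r$ in this product is $\partial_t^rh_t^{\otimes m}|_{t=0}/(r!f_\phi^{\otimes m})$. Apply Cauchy's formula and then pass from the sample to its ranks. With $\|\cdot\|_{\rm var}$ denoting the sum of absolute masses, we get

$$\sup_\phi\|\Pi^{(r)}(\phi)\|_{\rm var}\le\omega^{-r}r!\,\rho^{-r}e^{Cr}\le\big(C_2\sqrt{rmp^{1+\theta}}\big)^r.$$

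Choose $p=(e^2C_2^2rm)^{-1/(1+\theta)}$, so that the last bound is $e^{-r}$. Then $(r\rho)^2\le Cr^4m^{-\theta/(1+\theta)}$. By the assumption on $k$, both (4.12) and $p<e^{-6}$ hold for large $m$.

The function $\Pi$ is $2\pi$-periodic. For $l\ne0$, its $l$-th Fourier coefficient therefore has norm at most $|l|^{-r}e^{-r}$. Hence

$$\|\Pi(0)-\Pi(\pi)\|_{\rm var}\le8e^{-r}.$$

For $k$ machines the total variation distance is at most $4ke^{-r}<1/4$. The two-point bound gives an error of at least $cp^\theta$, which is the second term of the theorem. □

**Proof of Theorem 2.4.** Use the family of Step 1 above, with $p=m^{-1/(2\theta+1)}/8$. Regard $T$ as an estimator of $\tau$, with worst-case $L^2$ error $\epsilon$.

Let $T^*$ be the average of the functions $T_j$ evaluated on one and the same sample of size $m$. Then

$$\operatorname{Var}_0T^*\le k^{-1}\sum_j\operatorname{Var}_0T_j=k\operatorname{Var}_0T\le k\epsilon^2.$$

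The mean $M(b)=E_bT=E_0[T^*\prod_{i=1}^m(1+b\psi_i)]$ is a polynomial in $b$. For complex $b$ with $|b|=2\delta$, the Cauchy–Schwarz inequality gives

$$|M(b)-M(0)|\le\sqrt k\,\epsilon\,(1+4p\delta^2)^{m/2}\le2\sqrt k\,\epsilon.$$

On $[-\delta,\delta]$, the Taylor polynomial of $M$ of degree $N=\lceil\log_2(2\sqrt k)\rceil$ is therefore within $\epsilon$ of $M(b)$, and within $2\epsilon$ of $\tau_b$.

By (4.10), $(2+b)\tau_b=1+(b-|b|)/4$. So a polynomial of degree at most $N+1$ approximates $|b|$ within $24\epsilon$ on $[-\delta,\delta]$. By Bernstein's theorem [18], every such approximation has error at least $c\delta/(N+1)$. Thus $\epsilon\ge c\delta/\log(ek)$. □

**Proof of Theorem 2.5.**

*Upper bound.* Deleting an observation changes each $n_s$, $s\le d$, by at most two, and at most $2d$ observations cause any change. The Efron–Stein inequality gives $\operatorname{Var}\tilde\tau\le C/(kd)$.

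Use primes for a sample of size $m-1$, so that $mEV'_{(s)}=s$. Conditioning on all observations but one gives

$$En_s=mEG(U'_{(s)},V'_{(s)})=\tau s-mE(\tau V'_{(s)}-U'_{(s)})_++O(s^{1+\theta}m^{-\theta}).$$

Moreover,

$$\sum_{s\le d}(\tau V'_{(s)}-U'_{(s)})_+=\tau\int_0^1\#\{s\le d:U'_{(s)}\le\tau v,\ V'_{(s)}>v\}\,dv.$$

The integrand is at most $\#\{i:U'_i\le\tau v,\ V'_i>v\}\,1\{V'_{(d)}>v\}$. In the class $\mathcal M$,

$$P(U\le\tau v,\ V>v)=\tau v-G(\tau v,v)\le Kv^{1+\theta}.$$

With double primes for a sample of size $m-2$, the expectation of the integral is thus at most

$$mK\int_0^1v^{1+\theta}P(V''_{(d)}>v)\,dv\le Cm(d/m)^{2+\theta}.$$

Hence $|E\tilde\tau-\tau|\le C(d/m)^\theta$. Substituting $d$ gives the upper bound.

*Lower bounds.* Define the Thue–Morse words by $a_0=(+)$, $b_0=(-)$, $a_{L+1}=a_Lb_L$ and $b_{L+1}=b_La_L$. Write a word on equal consecutive cells of an interval. Sample $\nu$ uniform points of the interval and read their signs from left to right.

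For $\nu\le L$, the resulting sequence has the same law under $a_L$ and $b_L$. To pass from $L$ to $L+1$, condition on the numbers of points in the two halves. If both are at most $L$, apply the induction hypothesis. Otherwise all points lie in one half, and the two halves are equally likely.

Take $L\ge1$ and $2^Lp\le1$, and put $\delta=p^\theta/4$. Let $\psi$ be the word $a_L$ written on cells of length $p$ starting at zero, with $\psi=0$ beyond $2^Lp$. Let $V$ be uniform, and give it a label $\iota\in\{0,1\}$ with

$$P(\iota=1\mid V=v)=\pi_\pm(v)=\tfrac12\pm\delta\psi(v).$$

Let $U$ be the probability integral transform of $V+1-\iota$. For $u\le1/2$,

$$G(u,v)=\min\Big(u,\int_0^v\pi_\pm\Big).$$

With $\tau_\pm=\frac12\pm\delta$, the integral differs from $\tau_\pm v$ by at most $2\delta v1\{v>p\}\le v^{1+\theta}$. So both laws are in $\mathcal M$.

For $L=1$, the Kullback–Leibler divergence between the full samples of $(V,\iota)$ is at most $Cnp\delta^2$. Taking $p=cn^{-1/(2\theta+1)}$ gives the bound $cr_n$.

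For general $L$, one machine's ranks are determined, up to a uniform relabelling of observations, by the labels read in increasing order of $V$. Reveal also the number $\nu$ of observations with $V\le2^Lp$. The conditional divergence between the label sequences is zero for $\nu\le L$, and is always at most $C\nu\delta^2$. The total divergence is therefore at most

$$Ck\delta^2E[\nu1\{\nu>L\}]\le Ck\delta^2(L+1)E\binom{\nu}{L+1}\le Ck\delta^2(m2^Lp)^{L+1}.$$

Take $L=\lceil\sqrt{\log_2(2k/m^{2\theta})}\,\rceil$ and $p=c_14^{-L}/m$ with $c_1\le1$. The divergence is at most $Cc_1^2km^{-2\theta}2^{-L^2}\le Cc_1^2$. For small $c_1$, the two-point bound gives an error of at least $cm^{-\theta}4^{-\theta L}$, as claimed.

Finally, $r_n=m^{-\theta}(k/m^{2\theta})^{-\theta/(2\theta+1)}$. So the ratio of this lower bound to $r_n$ diverges when $k/m^{2\theta}\to\infty$. □

**Proof of Corollary 2.6.** In both cases $d/m\to0$ and $k$ grows at most polynomially in $m$. By Chernoff's bound, the quantile expansions apply to the top $d+1$ values on all machines with probability tending to one. On that event,

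$$\hat\gamma_j=\frac\gamma d\sum_{i\le d}\log\frac{U_{(d+1)}}{U_{(i)}}+O(U_{(d+1)}^\theta),$$

$$L_j=\log\frac{c_Y}{c_X}+\gamma\log\frac{U_{(d+1)}}{V_{(d+1)}}+O(U_{(d+1)}^\theta+V_{(d+1)}^\theta).$$

By Rényi's representation, the leading terms have means $\gamma$ and $\log(c_Y/c_X)$, and variances $O(1/d)$. Both averages thus have error $O_P((kd)^{-1/2}+(d/m)^\theta)=O_P(r_n)$. Combine this with Theorem 2.1 or 2.5 and the smoothness of (1.1) for $\tau>0$. □

**Proof of Proposition 2.7.** Truncate the estimator of $\tau$ to $[0,1]$. Fix $0<\epsilon<1/2$ and an integer $M\ge m$. To a data set with integer entries and no ties within columns, add independent uniform $[0,1/2]$ noise.

In case (a) the data have $2k$ columns, and we record the expected value of the estimator. In case (b) we take one machine's two columns, and record the message law under each of the $k$ encoders. Round the records to a finite set, with accuracy $\epsilon$ in absolute value or in total variation.

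An integer data set is specified by its ranks and by the $m$-element sets of values in its columns. Colour each tuple of such sets by the table of its records over all rank arrays.

The product Ramsey theorem [19, Section 5.1] states that any such finite colouring is constant on the tuples of $m$-subsets of suitable $M$-element sets, one for each column. On these sets the rounded records depend only on ranks.

For a column with set $\{b_1<\dots<b_M\}$, draw $\xi_1,\dots,\xi_M$ independently and uniformly from $[0,1/2]$, and put

$$X=b_l+\xi_l+\epsilon\{M(1-U)-l+1\},\qquad l=\lfloor M(1-U)\rfloor+1.$$

In case (b), use the same two transformations on every machine. Given the $\xi_l$, each transformation is strictly decreasing in $U$. It therefore produces a continuous margin and preserves the law of $(U,V)$.

Except with probability at most $n^2/M$, the entries that use any one transformation have distinct indices $l$. Given the underlying uniforms, their offsets from the integers are then within total variation distance $4n\epsilon$ of independent uniform noise.

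By Jensen's inequality, the mean squared error averaged over the $\xi_l$ is at least that of a rank-based estimator, less $O(n\epsilon+n^2/M)$. That estimator does not depend on the copula. Let $\epsilon\to0$ and $M\to\infty$. □
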